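# First-Order Meta-Learning Either Contracts or Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

First-Order MAML (FO-MAML) is known to reach a neighborhood of the minimizer of a sum of Moreau envelopes. We ask whether it converges to any point, and we study this question for all methods built from a fixed sequence of gradient steps per task. The answer is decided by the sign of the value of a small semidefinite program. If the value is positive, the method contracts to a unique point on every family of tasks. If it is negative, two tasks suffice to make the method reproduce any prescribed smooth dynamics exactly, on a globally attracting disc. The method can then fail to converge from almost every initialization and descend no objective, and every deterministic algorithm needs exponentially many queries to find its rest points.

For FO-MAML on $L$-smooth, $\mu$-strongly convex tasks, the transition occurs exactly at the inner stepsize
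$$\alpha_\star=\frac{4\sqrt{\mu L}}{(L+\mu)(L-\mu+2\sqrt{\mu L})}.$$
More inner steps do not remove it. A reweighting of the inner gradients does, at no extra gradient cost.

## 1 Introduction

Meta-learning seeks a model that adapts to a new task in a few gradient steps. Differentiating through those steps is expensive, so FO-MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018) move the model along a combination of the gradients met during adaptation. Neither method is derived as gradient descent on an objective.

Mishchenko, Hanzely and Richtárik (2023) related FO-MAML, and a multistep extension called FO-MuML, to the Moreau envelope objective of Zhou et al. (2019). They proved that the iterates approach a neighborhood of its minimizer. Their first analysis of FO-MAML requires an inner stepsize $\alpha\le 1/(4\sqrt\kappa L)$, where $\kappa=L/\mu$. Their second, based on virtual iterates, needs only $\alpha=O(1/L)$.

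These results leave open what happens inside the neighborhood. On quadratic tasks the iterates converge to the minimizer of a slightly different objective, and one might expect the same on all strongly convex tasks. We show that this holds only in part. Convergence is guaranteed up to a sharp threshold of order $1/(\sqrt\kappa L)$, and above it arbitrary dynamics occur. This is one case of a dichotomy that covers every fixed sequence of first-order steps.

### 1.1 Related work

**Table 1.** Results for strongly convex tasks and $\alpha<1/L$. The threshold $\alpha_\star(s)\sim 4/(s\sqrt\kappa L)$ is given in Theorem 4, and $\alpha_\star=\alpha_\star(1)$.

| Method | Contracts on all tasks | Universal with two tasks |
|---|---|---|
| FO-MAML, $s$ steps | $\alpha<\alpha_\star(s)$ | $\alpha>\alpha_\star(s)$ |
| FO-MuML, any $s$ | $\alpha\le(1-8/\sqrt\kappa)\,\alpha_\star$ | $\alpha>\frac{\kappa}{\kappa-1}\alpha_\star$ |
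| Reptile / FedAvg | always (known) | never |
| Weighted FO-MuML (Section 4.4) | always | never |

Most theory for first-order meta-learning measures bias relative to a chosen objective. Fallah et al. (2020) do so for the MAML objective, and Chayti and Jaggi (2024) and Zhang et al. (2026) design meta-gradient estimates with smaller error. A bias bound does not decide whether a given method converges.

Charles and Konečný (2021) showed that local update methods minimize a surrogate loss on quadratic tasks. Charles and Rush (2022) showed that, beyond quadratics, the FedAvg direction need not be a gradient field. Convergence of FedAvg to a fixed point on strongly convex tasks follows from contraction (Malinovsky et al., 2020).

Our tests for contraction have classical relatives. The semidefinite program is a performance estimation problem in the sense of Ryu et al. (2020). Gorbunov et al. (2022) used that technique to show that the extragradient operator can lose cocoercivity. The one-step threshold is equivalent to Strang's (1962) condition for a symmetrized product of positive definite matrices to be positive definite. The matrix in Theorem 5 is a variant of the algebraic stability matrix of Runge–Kutta methods (Burrage and Butcher, 1979; Dahlquist and Jeltsch, 1979). Sanz-Serna and Zygalakis (2020) showed that such methods can be noncontractive on convex gradient systems.

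Failing a contraction test does not by itself prevent convergence. Our main contribution is that here every strict failure implies universality. The form of this statement follows Smale's (1976) theorem on competing species; see also Andrade et al. (2021) for learning in games.

## 2 Background and mathematical formulation

### 2.1 Notation

Let $\mu<L$ and $L>0$. The class $\mathcal F_{\mu,L}$ consists of the differentiable functions $f$ for which $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. For $\mu>0$ these are the $L$-smooth, $\mu$-strongly convex functions. We write
$$c=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad h=\alpha L,\qquad \operatorname{sym}J=\frac{J+J^\top}2 .$$
For strongly convex tasks $f_1,\dots,f_n$, let
$$F_i(x)=\min_z\Big\{f_i(z)+\frac1{2\alpha}\|z-x\|^2\Big\},\qquad F=\frac1n\sum_i F_i .$$
The minimizer of $F$ is $x^*$, and $\sigma_*^2=\frac1n\sum_i\|\nabla F_i(x^*)\|^2$.

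### 2.2 First-order rules

**Definition 1.** A *rule* with $s\ge1$ inner steps consists of a strictly lower triangular matrix $A=(a_{jl})_{j,l=0}^s$ and weights $b_0,\dots,b_s$, with all $a_{j,j-1}\neq0$ and $b_s\ne0$. On a task $f$ it computes
$$z_j=x-\sum_{l<j}a_{jl}\nabla f(z_l),\qquad G_f(x)=\sum_{j=0}^s b_j\nabla f(z_j). \tag{1}$$

The nonvanishing conditions say that each step uses the newest gradient. The outer iteration is
$$x^{k+1}=x^k-\beta_kG_{T_k}(x^k),\qquad G_{T}=\frac1{|T|}\sum_{i\in T}G_{f_i}, \tag{2}$$
where $\beta_k>0$ and the $T_k$ are independent, uniformly random sets of tasks of a fixed size. The full-batch direction is $G=\frac1n\sum_iG_{f_i}$. Its zeros are the *rest points*.

The main examples are the following.

- **FO-MAML:** $a_{jl}=\alpha$ for all $l<j$, and $b=(0,\dots,0,1)$.
- **FO-MuML:** $z_j=x-\alpha\nabla f(z_{j-1})$, and $b=(0,\dots,0,1)$. For $s=1$ this is FO-MAML.
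- **Reptile / FedAvg:** $a_{jl}=\alpha$ for all $l<j$, and $b_j=1/(s+1)$.

On $f=\frac\lambda2\|\cdot\|^2$, a rule gives $z_j=\pi_j(\lambda)x$ and $G_f(x)=P(\lambda)x$ for polynomials $\pi_j$ and $P$.

**Assumption 1.** $P(\lambda)>0$ for some $\lambda\in[\mu,L]$.

This only asks that the rule move toward the minimizer of at least one quadratic. All three examples satisfy it when $0<\alpha<1/L$.

### 2.3 The margin of a rule

For $f\in\mathcal F_{\mu,L}$, the differences $w=z-z'$ and $g=\nabla f(z)-\nabla f(z')$ satisfy the standard inequality
$$\langle g-\mu w,\,Lw-g\rangle\ge0,\qquad\text{equivalently}\qquad \|g-cw\|\le r\|w\|. \tag{3}$$

**Definition 2.** Vectors $v,g_0,\dots,g_s$ are *admissible* if every pair $(w_j,g_j)$ satisfies (3), where $w_j=v-\sum_{l<j}a_{jl}g_l$. The *margin* $m$ and the constant $\Lambda$ are
$$m=\min\Big\langle v,\sum_jb_jg_j\Big\rangle,\qquad \Lambda=\max\Big\|\sum_jb_jg_j\Big\|,$$
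both taken over admissible vectors in $\mathbb R^{s+2}$ with $\|v\|=1$.

In terms of the Gram matrix of these vectors, $m$ is the value of a semidefinite program of size $s+2$.

**Lemma 1.** For every $f\in\mathcal F_{\mu,L}$, in any dimension, $G_f$ is $\Lambda$-Lipschitz and
$$\langle G_f(x)-G_f(x'),x-x'\rangle\ge m\|x-x'\|^2 .$$

*Proof.* The vector $x-x'$ and the gradient differences between the two runs of (1) are admissible. They span at most $s+2$ dimensions. ∎

## 3 Does FO-MAML settle inside its neighborhood?

For $h\le1/\sqrt6$ and vanishing outer stepsize, Theorem 5 of Mishchenko et al. (2023) confines one-step FO-MAML to distance $\sqrt{18}\,h^2\sigma_*/\sqrt{\mu L}$ from $x^*$. An explicit example shows that the iterates can keep moving on the scale of this entire neighborhood.

**Theorem 1.** Let $\mu>0$, $23/\sqrt\kappa\le h\le1$ and $0<\beta\le1/L$. There are two tasks in $\mathcal F_{\mu,L}$ on $\mathbb R^5$, with $\sigma_*>0$, and an initial point with the following property. Full-batch one-step FO-MAML with outer stepsize $\beta$ rotates by a fixed nonzero angle per iteration on a circle centered at $x^*$, of radius at least
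$$\frac{h^2\sigma_*}{50\sqrt{\mu L}}.$$

The example uses a penalty that is active before adaptation and inactive after it, so the two gradient evaluations meet different curvatures. Its rotation is tuned to $\beta$. The next section removes this tuning and finds the exact boundary.

## 4 General theory

### 4.1 Why are two tasks enough?

The margin treats the curvatures at the $s+1$ query points as unrelated. This loses nothing. If a task's minimizer is far from $x$, its query points are far from one another, and we can prescribe a different Hessian near each.

Such a task also exerts a large constant pull. We cancel the pull with a mirror image of the task, which makes the mirror subspace invariant. A negative margin lets us tune the restoring force along this subspace to be almost zero, while it stays positive across the subspace.

It remains to insert an arbitrary vector field using only gradients. The normal derivative of a function along a subspace can be chosen freely, as in the cotangent lift of mechanics. Adaptation tilts the mirror subspace, so this normal derivative acquires a component along it.

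### 4.2 Main results

For $K\ge1$, let $\mathcal V_K(p)$ be the set of $C^\infty$ fields $V:\mathbb R^p\to\mathbb R^p$ such that $V-\mathrm{id}$ is supported in the closed unit ball and has derivatives of orders $0,1,2$ bounded by $K$ in operator norm. After rescaling and extension, every smooth field on a closed ball belongs to such a class.

**Theorem 2 (Dichotomy).** Consider a rule satisfying Assumption 1.

**(a)** Let $m>0$. Every family of tasks in $\mathcal F_{\mu,L}$ has a unique rest point $\bar x$. For $\beta_k\le m/(2\Lambda^2)$,
$$\mathbb E\|x^{k+1}-\bar x\|^2\le(1-\beta_km)\,\mathbb E\|x^k-\bar x\|^2+2\beta_k^2\bar\sigma^2,$$
where $\bar\sigma^2=\mathbb E\|G_{T_k}(\bar x)\|^2$, which is zero for full batches.

**(b)** Let $m<0$ and $K\ge1$. There are $\varepsilon,\beta_0,R>0$, depending only on the rule, $\mu$, $L$ and $K$, with the following property. For every $p$ and every $V\in\mathcal V_K(p)$, there are two $C^\infty$ tasks in $\mathcal F_{\mu,L}$ on $\mathbb R^p\times\mathbb R^{(s+1)p}$, with $\|\nabla f_i(0)\|\le R$, such that
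$$G(u,0)=(\varepsilon V(u),0)\qquad\text{on the disc }\ \mathcal D=\{(u,0):\|u\|\le1\}.$$
If $\beta_k\le\beta_0$ and $\sum_k\beta_k=\infty$, the full-batch iteration maps $\mathcal D$ into itself, and $\operatorname{dist}(x^k,\mathcal D)\to0$ from every initial point.

We call a rule *universal* in case (b). Part (a) is the usual argument for strongly monotone operators. Part (b) shows that no other analysis can extend its conclusion to a negative margin.

**Corollary 1.** Every universal rule has the following properties.

1. There are two tasks with a unique rest point on which the iterates fail to converge from almost every $x^0$, for any given stepsizes with $\beta_k\le\beta_0$ and $\sum\beta_k=\infty$. This holds for full batches. If $\sum\beta_k^2<\infty$, it also holds almost surely when one task is sampled per step.
2. For these tasks and any $\beta\le\beta_0$, no continuous function $\Phi$ satisfies $\Phi(x-\beta G(x))<\Phi(x)$ whenever $G(x)\ne0$.
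3. Let $\varphi_t$ be the flow of a smooth field supported in the ball of radius $1/2$. For every sufficiently small constant $\beta$, there are two tasks whose full-batch iterates from $(u,0)$, with $\|u\|\le1/2$, are exactly $(\varphi_{k\beta\varepsilon}(u),0)$.

For instance, the iterates can be exact samples of a Lorenz trajectory. Replacing (2) by a better deterministic outer optimizer does not make the rest points easy to find.

**Theorem 3.** For every universal rule there are $c_1,R>0$ such that the following holds for $p\ge3$ and $d=(s+2)p$. Consider pairs of $C^\infty$ tasks in $\mathcal F_{\mu,L}$ on $\mathbb R^d$ with $\|\nabla f_i(0)\|\le R$ and a rest point in the unit ball. Any deterministic algorithm that always finds $x$ with $\|G(x)\|\le c_1d^{-5/2}$ needs at least $2^{p-4}$ queries in the worst case. This holds even if each query returns a task's value and all its derivatives.

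When $m>0$, Theorem 2(a) reaches the same accuracy with $O(\log d)$ gradient evaluations.

### 4.3 Which side is a given rule on?

**Theorem 4 (Thresholds).** Let $0<\mu<L$, $0<\alpha<1/L$ and $\vartheta=\arccos\frac{\kappa-1}{\kappa+1}$. Define
$$\alpha_\star(s)=\frac{2\sin(\vartheta/s)}{L-\mu+(L+\mu)\sin(\vartheta/s)},\qquad \alpha_\star=\alpha_\star(1).$$

1. FO-MAML with $s$ steps has $m>0$ if $\alpha<\alpha_\star(s)$, and $m<0$ if $\alpha>\alpha_\star(s)$.
2. For every $s$, FO-MuML has $m>0$ if $\alpha\le(1-8/\sqrt\kappa)\alpha_\star$, and $m<0$ if $\alpha>\frac\kappa{\kappa-1}\alpha_\star$.

For $\kappa=10^4$, one-step FO-MAML is already universal at $\alpha=0.04/L$. The second statement is uniform in $s$. As $s\to\infty$, FO-MuML tends to gradient descent on the strongly convex function $F$, yet above the threshold every finite truncation is universal.

The next theorem identifies the rules that contract for all condition numbers.

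**Theorem 5.** Let $B=\operatorname{diag}(b_0,\dots,b_s)$ and
$$M=\frac2LB+BA+A^\top B .$$
If $M\succ0$, then $m>0$ for every $\mu\in(0,L)$. If $M$ has a negative eigenvalue, then $m<0$ for all sufficiently small $\mu>0$. The second case occurs whenever some $b_j\le0$.

Thus a rule that works for all condition numbers must give positive weight to every gradient it computes. For Reptile, $(s+1)M=(2/L-\alpha)I+\alpha\mathbf 1\mathbf 1^\top$, which is positive definite when $\alpha<2/L$.

Convexity is needed for this protection. If $\mu<0$ and $\sum_jb_j>0$, then $P(\lambda)=\lambda\sum_jb_j+O(\lambda^2)$ takes both signs on $[\mu,L]$. Since $m\le P(\lambda)$ on that interval, every such rule is universal, including FedAvg with two local steps.

### 4.4 A repair with no extra gradients

*Weighted FO-MuML* keeps the inner loop $z_j=x-\alpha\nabla f(z_{j-1})$ and uses the weights
$$b_j=\frac{h^{2(s-j)}}{1+h^2+\dots+h^{2s}} .$$
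For one step, its direction is
$$\frac{\nabla f(x-\alpha\nabla f(x))+h^2\nabla f(x)}{1+h^2}.$$

**Theorem 6.** Let $\mu>0$, $\alpha>0$ and $s\ge1$. On every family of tasks in $\mathcal F_{\mu,L}$, weighted FO-MuML has a unique rest point $\bar x$. For $\beta_k\le1/(4L)$,
$$\mathbb E\|x^{k+1}-\bar x\|^2\le\Big(1-\frac{\beta_k\mu}3\Big)\mathbb E\|x^k-\bar x\|^2+2\beta_k^2\bar\sigma^2 .$$
If $h\le1/2$, then also
$$\|\bar x-x^*\|^2\le\frac{6(s+1)h^{2s+2}\sigma_*^2}{\mu L}.$$

The last bound matches the squared radius of Mishchenko et al. (2023) up to a factor $O(s)$. The iterates now converge to a point, at the usual rate of SGD.

## 5 Conclusion

A first-order rule with nonzero margin either contracts on all tasks or can reproduce arbitrary smooth dynamics on two. For FO-MAML we found the exact boundary, and we showed that a reweighting removes it.

We leave the boundary case $m=0$ open. The universal tasks are worst-case constructions, and their time scale $1/\varepsilon$ may be large. We have not optimized their dimension, and Theorem 3 covers deterministic algorithms only.

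## Appendix A Proofs

### A.1 Basic facts

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.

A pair $(w,g)$ satisfies (3) if and only if $g=Hw$ for a symmetric $H$ with spectrum in $[\mu,L]$. For the nontrivial direction, take $H=cI$ if $g=cw$. Otherwise take $H=cI+\frac{\|g-cw\|}{\|w\|}Q$, where $Q$ is a symmetric orthogonal matrix sending the direction of $w$ to that of $g-cw$.

Put $q=s+2\ge3$. For a tuple $\mathbf H=(H_0,\dots,H_s)$ of symmetric $q\times q$ matrices, define
$$W_j=I-\sum_{l<j}a_{jl}H_lW_l,\qquad J(\mathbf H)=\sum_jb_jH_jW_j .$$
Then $m$ is the minimum of $\lambda_{\min}(\operatorname{sym}J(\mathbf H))$ over tuples with spectra in $[\mu,L]$.

Let $\mathcal O$ be the open convex set of tuples with spectra in $(\mu,L)$. We write $J_{11}$ for the first diagonal entry of $J$, and $J_\perp$ for the matrix obtained by deleting its first row and column.

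Finally, if $G(\bar x)=0$, expanding (2) and conditioning on $x^k=x$ gives
$$\begin{aligned}\mathbb E\|x^{k+1}-\bar x\|^2\le{}&\|x-\bar x\|^2-2\beta_k\langle G(x),x-\bar x\rangle\\&+\frac{2\beta_k^2}n\sum_i\|G_{f_i}(x)-G_{f_i}(\bar x)\|^2+2\beta_k^2\bar\sigma^2 .\end{aligned}\tag{4}$$

### A.2 Proof of Theorem 1

Write points as $(u,y,t)\in\mathbb C\times\mathbb C\times\mathbb R$. For an angle $\phi$ to be chosen, set
$$a=\frac L5,\qquad\theta=\sqrt{\frac\mu a},\qquad\zeta=\frac{2\theta}{\alpha a}e^{i\phi},\qquad\ell=\frac\alpha2 .$$
The assumptions give $\kappa\ge529$ and $\theta\le|\zeta|=10\sqrt5/(h\sqrt\kappa)\le1$. With the convex cone $\mathcal C=\{(z,t)\in\mathbb C\times\mathbb R:t\le-|z|\}$, define
$$f_1=\frac\mu2\big(|u|^2+|y|^2+t^2\big)+t+\frac a2|y+\theta u|^2+\frac a2\operatorname{dist}^2\big((y+\zeta u,\,t+\ell),\mathcal C\big),$$
and $f_2(u,y,t)=f_1(u,-y,-t)$. Both tasks are $\mu$-strongly convex, with smoothness constant at most $\mu+4a\le L$.

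Suppose $|\zeta u|\le\ell$. Then $(\zeta u,\ell)$ projects to the apex of $\mathcal C$, so
$$\nabla f_1(u,0,0)=\big((2\mu+a|\zeta|^2)u,\ a(\theta+\zeta)u,\ 1+a\ell\big).$$
Put $\nu=1-\alpha(2\mu+a|\zeta|^2)\in[\frac34,1)$. The adapted point has coordinates
$$u_1=\nu u,\qquad y_1=-\alpha a(\theta+\zeta)u,\qquad t_1\le-2\ell .$$
Since $|y_1+\zeta u_1|=|(\nu-\alpha a)\zeta-\alpha a\theta|\,|u|\le\ell$, the distance term and its gradient vanish there. The $u$-component of $G_{f_1}(u,0,0)$ is therefore
$$2\mu u_1+a\theta y_1=\mu(2\nu-\alpha a-2e^{i\phi})u .$$
The second task gives the same $u$-component and cancels the other two.

Hence one iteration multiplies $u$ by
$$\omega(\phi)=1-\beta\mu(2\nu-\alpha a-2e^{i\phi}).$$
We have $\omega(0)>1$ and $0<\omega(\pi)<1$. Choose $\phi\in(0,\pi)$ with $|\omega(\phi)|=1$. This multiplier is not real, so the iteration rotates the circle
$$|u|=\frac\ell{|\zeta|}=\frac{h^2}{20\sqrt5\sqrt{\mu L}} .$$

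The function $F$ is invariant under the maps $(u,y,t)\mapsto(-u,-y,t)$ and $(u,y,t)\mapsto(u,-y,-t)$, so $x^*=0$. For a convex task, $\|\nabla F_i\|\le\|\nabla f_i\|$, and the two gradients have the same zeros. Thus $0<\sigma_*\le1+a\ell\le1.1$. The claim follows from $22\sqrt5<50$. ∎

### A.3 Proof of Theorem 2

For part (a), Lemma 1 makes $x\mapsto x-\beta G(x)$ a contraction for small $\beta$, which gives the unique rest point. The recursion follows from (4) and Lemma 1.

For part (b), choose $\lambda\in(\mu,L)$ such that $P(\lambda)>0$ and the numbers $\pi_0(\lambda),\dots,\pi_s(\lambda)$ are distinct. This is possible because $\deg\pi_j=j$. We first deform the Hessians until exactly one direction loses its restoring force.

**Lemma 2.** If $m<0$, there is a $C^\infty$ path $\mathbf H:[0,1]\to\mathcal O$ with $\mathbf H(0)=(\lambda I,\dots,\lambda I)$ such that:

1. $\operatorname{sym}J_\perp(t)\succ0$ for all $t\in[0,1]$;
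2. $J_{11}(t)>0$ for $t<1$, and $J_{11}(1)=0$;
3. $W_s(1)e_1\notin\mathbb Re_1$.

*Proof.* For symmetric tuples $\mathbf X,\mathbf Y$, let
$$\Sigma(t)=\operatorname{sym}J\big(\mathbf X+t(\mathbf Y-\mathbf X)\big).$$
The polynomial $\det\Sigma(t)$ has degree at most $N=q(s+1)$. We claim that it has $N$ simple roots for a dense set of pairs $(\mathbf X,\mathbf Y)$. This property is the nonvanishing of a resultant, which is a polynomial in $(\mathbf X,\mathbf Y)$, so one example suffices.

The only term of degree $s+1$ in $J$ is $c_0H_s\cdots H_0$, where $c_0=(-1)^sb_s\prod_ja_{j,j-1}\neq0$. Take diagonal matrices $D_0,\dots,D_s$ whose $N$ diagonal entries are all distinct, and put $X_j=-\tau D_j$ and $Y_j=X_j+I$. As $\tau\to\infty$,
$$\tau^{-N}\det\Sigma(\tau t)\longrightarrow c_0^q\prod_j\det(tI-D_j)$$
coefficientwise. The limit has $N$ simple roots, which proves the claim.

Now choose such a pair in $\mathcal O$ as follows. Take $\mathbf X$ in a ball around $(\lambda I,\dots,\lambda I)$ on which $\operatorname{sym}J\succ0$. Take $\mathbf Y$ such that $\operatorname{sym}J(\mathbf Y)$ has a negative eigenvalue, which is possible since $m<0$.

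Let $t_*\in(0,1)$ be the first zero of $\det\Sigma$. It is simple, so $\operatorname{tr}\big(\operatorname{adj}\Sigma(t_*)\,\Sigma'(t_*)\big)\ne0$. Consequently $\Sigma(t_*)\succeq0$ has a one-dimensional kernel, spanned by a unit vector $v$, and $v^\top\Sigma'(t_*)v\neq0$. After an orthogonal change of basis, $v=e_1$. Then $J_{11}$ changes sign at $t_*$, and $\operatorname{sym}J_\perp\succ0$ on a ball $\mathcal N\subset\mathcal O$ around the corresponding tuple.

To obtain property 3, put $w_j=W_je_1$ and consider the sets
$$Z_j=\{\mathbf H:\ w_{j-1}\ne0,\ w_j\in\mathbb Re_1\},\qquad j=1,\dots,s .$$
Where $w_{j-1}\neq0$, the affine map $H_{j-1}\mapsto w_j$ is onto $\mathbb R^q$. So $Z_j$ is a submanifold of codimension $q-1\ge2$. Every tuple with $w_s\in\mathbb Re_1$ lies in some $Z_j$: take the least $j\ge1$ with $w_j\in\mathbb Re_1$.

Pick $\mathbf X'\in\mathcal N$ on the segment just before $t_*$. The union of the rays from $\mathbf X'$ through the sets $Z_j$ has measure zero. Hence there is $\mathbf Y'\in\mathcal N$ with $J_{11}<0$ such that the segment $(\mathbf X',\mathbf Y']$ misses every $Z_j$.

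Follow straight segments from $(\lambda I,\dots,\lambda I)$ to $\mathbf X$, then to $\mathbf X'$, and then toward $\mathbf Y'$ until $J_{11}$ first vanishes. A smooth reparametrization gives the required path. ∎

We now build the tasks. Identify the parameter space with $\mathbb R^q\otimes\mathbb R^p$, with $q\times q$ matrices acting on the first factor. For $z=(z_1,\dots,z_q)$ and $a\in\mathbb R^q$, write $a^\top z=\sum_ia_iz_i\in\mathbb R^p$. Write $x=(u,y)$, where $u$ is the first block, and let $S(u,y)=(u,-y)$. Put $U=V-\mathrm{id}$.

The constants $C$, and those in $O(\cdot)$, depend only on the rule, $\mu$, $L$, $K$ and the path. They do not depend on $p$, on $V$, or on the parameters $t_1,\eta,o$, which we choose in that order.

**Step 1: encoding the field.** Take $t_1<1$ close to $1$, and put
$$\varepsilon=J_{11}(t_1)>0,\qquad w=W_s(t_1)e_1 .$$
By property 3, there is $\nu\in\mathbb R^q$ with $\nu\perp w$ and $\nu_1=1$, such that $\|\nu\|$, $\|w\|$ and $1/\|w\|$ stay bounded as $t_1\to1$. Define
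$$\psi(z)=\chi\Big(\frac{\|z\|}{2\|w\|}\Big)\Big\langle\nu^\top z,\ U\Big(\frac{w^\top z}{\|w\|^2}\Big)\Big\rangle .$$
This function has compact support, and $\|\nabla\psi\|,\|\nabla^2\psi\|\le C$. At $z=w\otimes u$ we have $\nu^\top z=0$, and the cutoff equals $1$ whenever $U(u)\ne0$. Therefore
$$\nabla\psi(w\otimes u)=\nu\otimes U(u)\qquad\text{for all }u. \tag{5}$$

Let $\delta_0>0$ be the least distance from the spectra along the path to $\{\mu,L\}$, and let $\gamma_0=\min_t\lambda_{\min}(\operatorname{sym}J_\perp(t))>0$. Since $\varepsilon\to0$ as $t_1\to1$, we can fix $t_1$ so that everywhere
$$\frac{\varepsilon\|\nabla^2\psi\|}{|b_s|}\le\frac{\delta_0}2,\qquad\varepsilon\|\nabla^2\psi\|\,\|W_s(t_1)\|\le\frac{\gamma_0}2. \tag{6}$$
Set $\gamma=\frac12\min\{\gamma_0,\min_{t\le t_1}J_{11}(t)\}>0$. The matrix
$$\bar J=\tfrac12(J+SJS)=\operatorname{diag}(J_{11},J_\perp)$$
then satisfies $\operatorname{sym}\bar J(t)\succeq2\gamma I$ on $[0,t_1]$.

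**Step 2: a separate function for each query.** For small $\eta\in(0,1]$, let $\tau(z)=t_1\chi(\eta\log\|z\|)$, with $\tau(0)=t_1$. Define the smooth functions
$$Q_j(z)=\tfrac12\langle z,H_j(\tau(z))z\rangle,\qquad\phi_j=Q_j\quad(j<s),\qquad\phi_s=Q_s+\frac\varepsilon{b_s}\psi .$$
Since $\|\nabla\tau(z)\|\le C\eta/\|z\|$ and $\|\nabla^2\tau(z)\|\le C\eta/\|z\|^2$, we have
$$\nabla Q_j(z)=H_j(\tau(z))z+O(\eta\|z\|),\qquad\nabla^2Q_j(z)=H_j(\tau(z))+O(\eta).$$
For small $\eta$, (6) now shows that $\phi_j\in\mathcal F_{\mu,L}$. Moreover, $\phi_j(z)=\frac\lambda2\|z\|^2$ for $\|z\|\ge R_1:=e^{1/\eta}$.

Run the rule with $\phi_j$ answering the $j$th query:
$$\zeta_j=x-\sum_{l<j}a_{jl}\nabla\phi_l(\zeta_l),\qquad\Gamma(x)=\sum_jb_j\nabla\phi_j(\zeta_j),\qquad\bar\Gamma(x)=\frac{\Gamma(x)+S\Gamma(Sx)}2 .$$
The function $\psi$ does not enter any $\zeta_j$, so $\|\zeta_j\|\le C\|x\|$. Hence
$$|\tau(\zeta_j)-\tau(x)|\,\|\zeta_j\|\le C\eta\,\|\zeta_j\|\,\Big|\log\frac{\|\zeta_j\|}{\|x\|}\Big|=O(\eta\|x\|).$$
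Induction on $j$ gives $\zeta_j=W_j(\tau(x))x+O(\eta\|x\|)$, and therefore
$$\Gamma(x)=J(\tau(x))x+\varepsilon\nabla\psi(\zeta_s)+O(\eta\|x\|).$$
It follows that $\langle\bar\Gamma(x),x\rangle\ge(2\gamma-C\eta)\|x\|^2-C\varepsilon\|x\|$. With this constant $C$, set $\rho=\max\{1,2C\varepsilon/\gamma\}$. For $\eta\le\gamma/(2C)$ we obtain
$$\langle\bar\Gamma(x),x\rangle\ge\gamma\|x\|^2\qquad\text{if }\|x\|\ge\rho. \tag{7}$$

Fix $\eta$ small enough that also $\|\zeta_j\|<e^{1/(2\eta)}$ whenever $\|x\|\le2\rho$. On that ball $\tau=t_1$ near every $\zeta_j$, so exactly
$$\Gamma(x)=J(t_1)x+\varepsilon\nabla\psi(W_s(t_1)x). \tag{8}$$
At $x=(u,0)$, mirror averaging keeps only the first block of $\Gamma$. By (5), this block is $\varepsilon u+\varepsilon U(u)$. Let $\bar\Gamma_y$ denote the remaining blocks of $\bar\Gamma$. Using the second bound in (6), we conclude that
$$\bar\Gamma(u,0)=(\varepsilon V(u),0),\qquad\langle\bar\Gamma_y(u,y),y\rangle\ge\gamma\|y\|^2\qquad\text{if }\|(u,y)\|\le2\rho. \tag{9}$$

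**Step 3: gluing the functions into one task.** Take a long vector $o$ with $So=-o$, and put $o_j=(1-\pi_j(\lambda))o$. These are the query points of the rule on $\frac\lambda2\|z-o\|^2$ when started at $0$. Define
$$f_1(z)=\frac\lambda2\|z-o\|^2+\sum_{j=0}^s\Big(\phi_j(z-o_j)-\frac\lambda2\|z-o_j\|^2\Big),\qquad f_2(z)=f_1(Sz).$$
The $j$th summand is supported in the ball of radius $R_1$ around $o_j$. The numbers $\pi_j(\lambda)$ are distinct, so these balls are disjoint for large $\|o\|$. Then both tasks are $C^\infty$ and belong to $\mathcal F_{\mu,L}$. Also $G_{f_2}(x)=SG_{f_1}(Sx)$.

Everywhere, $\nabla f_1(z)=\lambda(z-o)+O(R_1)$. Thus $G_{f_1}(x)=P(\lambda)(x-o)+O(R_1)$, and mirror averaging gives
$$G(x)=P(\lambda)x+O(R_1).$$
Since $P(\lambda)=J_{11}(0)\ge2\gamma$, there is $R_2\ge2\rho$, independent of $o$, such that $\langle G(x),x\rangle\ge\gamma\|x\|^2$ for $\|x\|\ge R_2$.

Fix $\|o\|$ so large that, for $\|x\|\le R_2$, the point $o_j+\zeta_j$ lies outside all the balls except possibly the $j$th. Induction on $j$ then shows that the rule applied to $f_1$ has
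$$z_j=o_j+\zeta_j,\qquad\nabla f_1(z_j)=-\lambda\pi_j(\lambda)o+\nabla\phi_j(\zeta_j).$$
So $G_{f_1}(x)=-P(\lambda)o+\Gamma(x)$ and $G(x)=\bar\Gamma(x)$ for $\|x\|\le R_2$.

Therefore **$G$ satisfies (7) and (9)**. All parameters were chosen independently of $p$ and $V$, which also gives a uniform bound $R$ on $\|\nabla f_i(0)\|$.

**Step 4: attraction.** Put $\Lambda'=\Lambda+\varepsilon K$ and $\beta_0=\gamma/\Lambda'^2$. By (9) and Lemma 1, we have $\gamma\le\Lambda$, hence $\beta_0\Lambda'\le1$, and also $\|G(x)\|\le\Lambda'\max\{\|x\|,\rho\}$.

If $\|x^k\|\ge\rho$, then (7) gives $\|x^{k+1}\|^2\le(1-\beta_k\gamma)\|x^k\|^2$. If $\|x^k\|\le\rho$, then $\|x^{k+1}\|\le2\rho$. So the iterates enter the ball of radius $2\rho$ and stay there. In that ball $\|G_y(u,y)\|\le\Lambda\|y\|$, and (9) gives
$$\|y^{k+1}\|^2\le(1-\beta_k\gamma)\|y^k\|^2. \tag{10}$$
Thus $y^k\to0$.

For $\|u\|\le1$ we have $\|U(u)\|\le K(1-\|u\|)$. Since $\beta_k\varepsilon K\le1$, the map $u\mapsto u-\beta_k\varepsilon V(u)$ sends the unit ball into itself. Outside that ball it is multiplication by $1-\beta_k\varepsilon$. Hence $\mathcal D$ is forward invariant, and $\delta_k=\max\{\|u^k\|-1,0\}$ eventually satisfies
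$$\delta_{k+1}\le(1-\beta_k\varepsilon)\delta_k+\beta_k\Lambda\|y^k\|.$$
Since $y^k\to0$ and $\sum\beta_k=\infty$, we get $\delta_k\to0$. ∎

### A.4 Proof of Corollary 1

**Part 1.** Identify $\mathbb R^2$ with $\mathbb C$ and apply Theorem 2(b) to
$$V(u)=e^{i\pi\chi(|u|)}u .$$
By (7) and (9), the only rest point is $0$.

Write the direction at step $k$ as $G+\xi_kD$, where $D=(G_{f_1}-G_{f_2})/2$. For full batches $\xi_k=0$, and for sampled tasks the $\xi_k$ are independent signs. In both cases $\sum\beta_k\xi_k$ converges almost surely. Fix such a sequence, and put $r_k=\sum_{j\ge k}\beta_j\xi_j$, so that $r_k\to0$.

If $x^k\to x$, then the series $\sum_k\beta_k(G(x)+\xi_kD(x)+o(1))$ converges. This forces $G(x)=0$, so $x=0$.

Near $0$ we have $V(u)=-u$, so $\psi$ is quadratic there. By (8), in a neighborhood of $0$ we can write $G(x)=Ex$ and $D(x)=D(0)+Nx$. The matrix $E$ commutes with $S$, so it is block diagonal, with first block $-\varepsilon I$.

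Let $\mathcal A_k$ be the set of states at time $k$ whose trajectories stay in this neighborhood and tend to $0$. The difference of two such trajectories tends to zero and obeys
$$\Delta^{j+1}=(I-\beta_jE-\beta_j\xi_jN)\Delta^j .$$
For large $k$, substitute $\tilde\Delta^j=(I-r_jN)\Delta^j$. Since $r_j=\beta_j\xi_j+r_{j+1}$, this gives
$$\tilde\Delta^{j+1}=\big(I-\beta_jE+\beta_j\,O(|r_j|+|r_{j+1}|)\big)\tilde\Delta^j .$$

By (10), applying $I-\beta_jE$ to $x=(u,y)$ increases $\Omega(x)=\|u\|^2-\|y\|^2$ by at least $\beta_j\min\{2\varepsilon,\gamma\}\|x\|^2$. For large $k$, the form $\Omega$ is therefore nondecreasing along the perturbed recursion as well. A solution starting with $\Omega>0$ cannot tend to zero. So $\mathcal A_k$ lies in a proper affine subspace.

Every update map is bi-Lipschitz because $\beta_0\Lambda<1$. The initial points with convergent trajectories thus lie in a countable union of null sets. Fubini's theorem gives the statement for sampled tasks.

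**Part 2.** Suppose that $\Phi$ exists. Every trajectory is bounded, so $\Phi(x^k)$ decreases to a limit. Each accumulation point $x$ then satisfies $\Phi(x-\beta G(x))=\Phi(x)$, which forces $x=0$. All trajectories would converge, contradicting Part 1.

**Part 3.** For $t\in(0,1]$, let
$$V_t(u)=(1-\chi(\|u\|))u+\frac{u-\varphi_t(u)}t .$$
If $X$ generates the flow, the last term equals $-\int_0^1X(\varphi_{\theta t}(u))\,d\theta$. Hence all the $V_t$ lie in one class $\mathcal V_K(p)$. Take $\varepsilon$ and $\beta_0$ for this $K$, and apply Theorem 2(b) with $t=\beta\varepsilon\le1$. On the ball of radius $1/2$, the update is exactly $\varphi_t$. ∎

### A.5 Proof of Theorem 3

We use the following case of the lower bound of Hirsch, Papadimitriou and Vavasis (1989).

> There is an absolute constant $C_0\ge1$ with this property. For $p\ge3$, suppose a deterministic algorithm is given evaluation access to a map $Q:[0,1]^p\to[0,1]^p$ that is $C_0$-Lipschitz in the maximum norm, and must return $u$ with $\|Q(u)-u\|_\infty\le1/C_0$. Then it needs at least $4^{p-2}$ evaluations in the worst case.

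We first smooth $Q$. Let $\Pi$ be the projection onto the cube and let $\delta=1/(4C_0^2)$. Take a smooth $\omega\ge0$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\omega(t-j)=1$. Define
$$\tilde Q(u)=\sum_{j\in\mathbb Z^p}Q(\Pi(\delta j))\prod_{l=1}^p\omega(u_l/\delta-j_l).$$
Then $\|\tilde Q(u)-Q(\Pi u)\|_\infty\le1/(4C_0)$. The value and all derivatives of $\tilde Q$ at a point are determined by at most $2^p$ values of $Q$.

Each component of $\tilde Q$ has first and second partial derivatives bounded by an absolute constant. Hence $\|\tilde Q\|\le\sqrt p$, $\|D\tilde Q\|=O(p)$ and $\|D^2\tilde Q\|=O(p^{3/2})$. With $a=8\sqrt p$, put
$$Z(u)=\chi(2\|u\|)\frac{\tilde Q(au)}a,\qquad V(u)=\frac{u-Z(u)}{p^2}+\Big(1-\frac1{p^2}\Big)(1-\chi(\|u\|))u .$$
Then $V\in\mathcal V_K(p)$ for an absolute constant $K$. Since $\|Z\|\le1/8$, Brouwer's theorem gives a zero of $V$ of norm at most $1/8$. Checking the cases $\|u\|\le\frac12$ and $\|u\|\ge\frac12$ separately gives
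$$\|V(u)\|\ge p^{-2}\|u-Z(u)\|.$$

Suppose $\|V(u)\|\le1/(4C_0ap^2)$. Then $\|u\|\le1/4$, so the cutoff in $Z$ equals one and $\|au-\tilde Q(au)\|\le1/(4C_0)$. Since $\Pi$ is nonexpansive in the maximum norm, $\Pi(au)$ solves the fixed-point problem for $Q$.

Now build the tasks of Theorem 2(b) from $V$. A query to either task requires the derivatives of $V$ at one point, and hence at most $2^p$ evaluations of $Q$.

If $x=(u,y)$ satisfies $\|G(x)\|<\gamma$, then (7) gives $\|x\|<\rho$. By (9), $\|y\|\le\|G(x)\|/\gamma$, and therefore
$$\varepsilon\|V(u)\|=\|G(u,0)\|\le(1+\Lambda/\gamma)\|G(x)\|.$$
For small enough $c_1$, an output with $\|G(x)\|\le c_1d^{-5/2}$ thus solves the fixed-point problem. This requires at least $4^{p-2}/2^p=2^{p-4}$ task queries. ∎

### A.6 Proof of Theorem 4

Both rules output the last gradient. Minimizing over $g_s$ in (3) gives
$$m=\min\big(c\langle v,w_s\rangle-r\|w_s\|\big).$$
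Since $\cos\vartheta=r/c$, the margin is positive if every attainable $w_s$ lies in the open cone of half-angle $\vartheta$ around $v$. It is negative if some attainable $w_s$ lies outside the closed cone.

**FO-MAML.** Given $w_j$, the vector $w_{j+1}=w_j-\alpha g_j$ ranges over the ball with center $(1-\alpha c)w_j$ and radius $\alpha r\|w_j\|$. This ball excludes zero because $\alpha L<1$. One step can therefore turn $w_j$ by any angle up to
$$\phi=\arcsin\frac{\alpha r}{1-\alpha c},$$
and by no more. The turns add when they are made in one plane. So $m>0$ if $s\phi<\vartheta$, and $m<0$ if $s\phi>\vartheta$. Solving for $\alpha$ gives $\alpha_\star(s)$. For $s=1$, substituting $\sin\vartheta=2\sqrt\kappa/(\kappa+1)$ gives the formula in the abstract and the bound $\alpha_\star L\le4/\sqrt\kappa$.

**FO-MuML, negative margin.** Choose $g_j=\mu w_j$ for $j\le s-2$. Then $w_{s-1}=tv$, where
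$$t=\sum_{j<s}(-\alpha\mu)^j\in[1-1/\kappa,\,1].$$
The vector $w_s$ now ranges over the ball of one-step FO-MAML with stepsize $t\alpha$. Hence $m<0$ when $(1-1/\kappa)\alpha>\alpha_\star$.

**FO-MuML, positive margin.** From $\|w_j-v\|\le h\|w_{j-1}\|$ we get $\|w_j-v\|\le h/(1-h)$ for all $j$. Writing $g_{s-1}=Hw_{s-1}$ gives
$$\|w_s-(I-\alpha H)v\|\le\frac{h^2}{1-h}.$$
Suppose $0<\alpha\le(1-8/\sqrt\kappa)\alpha_\star$. The distance from $(I-\alpha H)v$ to the complement of the cone is at least
$$(1-\alpha c)\sin\vartheta-\alpha r=\Big(1-\frac\alpha{\alpha_\star}\Big)\sin\vartheta\ge\frac{16}{\kappa+1}.$$
On the other hand,
$$\frac{h^2}{1-h}\le\frac{16}\kappa\cdot\frac{(1-8/\sqrt\kappa)^2}{1-4/\sqrt\kappa}\le\frac{16}{\kappa}\Big(1-\frac8{\sqrt\kappa}\Big)<\frac{16}{\kappa+1}.$$
So $w_s$ lies in the open cone. ∎

### A.7 Proof of Theorem 5

Substituting $v=w_j+\sum_{l<j}a_{jl}g_l$ in the $j$th term gives
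$$\Big\langle v,\sum_jb_jg_j\Big\rangle=\sum_jb_j\Big\langle g_j,w_j-\frac{g_j}L\Big\rangle+\frac12\sum_{j,l}M_{jl}\langle g_j,g_l\rangle .$$
If $M\succ0$, then all $b_j>0$. For $\mu>0$ the first sum is nonnegative by cocoercivity, and the second is positive because $g_0\ne0$. Compactness gives $m>0$.

Suppose instead that $\theta^\top M\theta<0$ for some $\theta\in\mathbb R^{s+1}$. Take orthonormal vectors $v,e$ and set
$$g_j=t\theta_je+t^2\Big(\frac{\theta_j^2}L+\theta_j(A\theta)_j+\delta\Big)v .$$
Then
$$\Big\langle g_j,w_j-\frac{g_j}L\Big\rangle=t^2\delta+O(t^4),\qquad\Big\langle v,\sum_jb_jg_j\Big\rangle=t^2\Big(\frac12\theta^\top M\theta+\delta\sum_jb_j\Big).$$
Choose $\delta>0$ so small that the second expression is negative. Then choose $t>0$ so small that the first is positive for every $j$. The constraints (3) hold strictly at $\mu=0$, so they also hold for all small $\mu>0$.

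Finally, let $j$ be the largest index with $b_j\le0$. If $b_j<0$, then $M_{jj}<0$. If $b_j=0$, then $j<s$, $M_{jj}=0$ and $M_{j+1,j}=b_{j+1}a_{j+1,j}\ne0$. In either case $M$ has a negative eigenvalue. ∎

### A.8 Proof of Theorem 6

**Convergence.** Take admissible vectors, and put
$$g_{-1}=0,\qquad t_j=g_j+hg_{j-1},\qquad\bar g=\sum_jb_jg_j .$$
Then $w_j-g_j/L=v-t_j/L$. Every symmetric $H$ with spectrum in $[\mu,L]$ satisfies $H(I-H/L)\succeq\mu(I-H/L)^2$. Hence
$$\langle v,g_j\rangle\ge\mu\Big\|v-\frac{t_j}L\Big\|^2+\frac1L\langle g_j,t_j\rangle .$$
Moreover, $2\langle g_j,t_j\rangle=\|t_j\|^2+\|g_j\|^2-h^2\|g_{j-1}\|^2$. Since $h^2b_j=b_{j-1}$, the weighted sum telescopes:
$$\langle v,\bar g\rangle\ge\sum_jb_j\Big(\mu\Big\|v-\frac{t_j}L\Big\|^2+\frac{\|t_j\|^2}{2L}\Big)+\frac{b_s\|g_s\|^2}{2L}. \tag{11}$$
Minimizing each bracket over $t_j$ gives
$$\langle v,\bar g\rangle\ge\frac{\mu L}{L+2\mu}\|v\|^2\ge\frac\mu3\|v\|^2 .$$

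The same relation between the weights gives $(1+h)\bar g=h\sum_jb_jt_j+b_sg_s$. By Jensen's inequality and (11),
$$\|\bar g\|^2\le\sum_jb_j\|t_j\|^2+b_s\|g_s\|^2\le2L\langle v,\bar g\rangle .$$
So every $G_{f_i}$ is $\frac\mu3$-strongly monotone and $\frac1{2L}$-cocoercive, and there is a unique rest point $\bar x$. For $\beta_k\le1/(4L)$, the two middle terms of (4) add up to at most
$$-(2\beta_k-4L\beta_k^2)\langle G(x),x-\bar x\rangle\le-\frac{\beta_k\mu}3\|x-\bar x\|^2 .$$

**Accuracy.** We use the virtual iterates of Mishchenko et al. (2023). Their Lemmas 1–3 give the following facts:

- $F_i$ is $L_F$-smooth with $L_F=\frac L{1+h}$, and it is $\frac\mu{1+\alpha\mu}$-strongly convex;
- $\|\nabla f_i(x)\|\le(1+h)\|\nabla F_i(x)\|$;
- $\nabla f_i(z)=\nabla F_i(z+\alpha\nabla f_i(z))$.

Let $z_{ij}$ be the inner iterates of task $i$ from $\bar x$, continued to $j=s+1$, and put $y_{ij}=z_{ij}+\alpha\nabla f_i(z_{ij})$. The inner map is $h$-Lipschitz, so
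$$\|y_{ij}-\bar x\|=\|z_{ij}-z_{i,j+1}\|\le h^j\alpha(1+h)\|\nabla F_i(\bar x)\|.$$
Convexity and smoothness give
$$F_i(\bar x)-F_i(x^*)\le\langle\nabla F_i(y_{ij}),\bar x-x^*\rangle+\frac{L_F}2\|y_{ij}-\bar x\|^2 .$$

Average these inequalities with weights $b_j/n$. The linear terms cancel because $G(\bar x)=0$, and $\sum_jb_jh^{2j}\le(s+1)h^{2s}$. Put $\Delta=F(\bar x)-F(x^*)$ and $\eta=(s+1)h^{2s+2}$. Then
$$\Delta\le\frac{(1+h)\eta}{2L}\cdot\frac1n\sum_i\|\nabla F_i(\bar x)\|^2\le\frac{(1+h)\eta}{2L}\big(2\sigma_*^2+4L_F\Delta\big)=\frac{(1+h)\eta\sigma_*^2}L+2\eta\Delta .$$
For $h\le1/2$ we have $\eta\le1/8$, so $\Delta\le2\eta\sigma_*^2/L$. Finally, $F$ is $\frac{2\mu}3$-strongly convex, which gives
$$\|\bar x-x^*\|^2\le\frac{3\Delta}\mu\le\frac{6\eta\sigma_*^2}{\mu L}.\qquad∎$$
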